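# THE VALUE OF SIDE INFORMATION IN ROBUST REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max solution of a regularized least-squares problem with one full norm-bounded uncertainty block is found by minimizing a scalar function $G(\lambda)$ over $\lambda\ge\lambda_l$. This paper shows that to the left of $\lambda_l$, down to its turning point $\lambda^\circ$, the function $G$ gives the exact value of side information about the uncertainty. If the designer observes combinations of the rows of the perturbation and may then correct the estimate within a given subspace, the optimal worst-case cost over all decision rules is an explicit value of $G$. With the best $k$ combinations and unrestricted corrections it is $G(\max\{\sigma_{k+1},\lambda^\circ\})$, where $\lambda_l=\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of the matrix that defines $\lambda_l$. No $k$ continuous scalar measurements of the perturbation, fixed in advance, can do better, and $k$ rational ones do as well.

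**Key words.** Regularization, least-squares, game problem, side information, Schur complement, Borsuk–Ulam theorem.

## 1. INTRODUCTION.

When the data $\{A,b\}$ of a regularized least-squares problem are uncertain, the cost of an estimate $x\in\mathbb R^n$ is

$$f(x,\Delta)=x^TQx+\|(A+\delta A)x-(b+\delta b)\|_W^2, \tag{1.1}$$

where $Q>0$, $W\ge0$, and $\|r\|_W^2=r^TWr$. A standard model for the errors is

$$[\,\delta A\ \ \delta b\,]=H\Delta[\,E_a\ \ E_b\,],\qquad \Delta\in\mathcal B\triangleq\{\Delta\in\mathbb R^{m\times p}:\|\Delta\|\le1\}, \tag{1.2}$$

with $\{H,E_a,E_b\}$ known. All quantities are real, and $\|\cdot\|$ is the Euclidean or spectral norm.

Following work on the unweighted case [3, 4], Sayed, Nascimento, and Cipparrone [2] reduced the problem $\min_x\max_\Delta f(x,\Delta)$ to the minimization of a scalar function $G(\lambda)$ over $\lambda\ge\lambda_l=\|H^TWH\|$. Sayed and Chen [1] proved that $G$ has no local, non-global minima on this interval. They also plotted $G$ for $\lambda<\lambda_l$, where it can turn negative, but that part of the curve plays no role in the design.

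Now $G$ may continue to fall as $\lambda$ moves to the left of $\lambda_l$. What would the designer need in order to reach these lower values? The answer is information about $\Delta$. Until the bottom of the curve is reached, each well-chosen scalar measurement moves the design from one eigenvalue of $H^TWH$ to the next. No continuous measurements fixed in advance can do more.

The closest earlier results known to us are those of Rawlings, Mannini, and Kuntz [5] (see also [6]). For an additive disturbance of fixed size, which corresponds to $E_a=0$, they obtain the min-max and max-min values from one scalar function on two half-lines. These are the cases of no information and full information. Here the data matrix is itself uncertain, the information is partial, and the measurements are also optimized.

Several ingredients come from robust control. In $H_\infty$ theory, an information pattern changes an inertia condition rather than a stationary point [7]. Our two thresholds are those of Parrott's theorem [8], and our decision rule has the linear fractional form used in gain scheduling [9]. Such arguments give upper bounds on the cost, and we prove that in the present problem the bounds cannot be improved by any rule. In the language of robust optimization, this solves exactly an adjustable problem with uncertain recourse [10] and information discovery [11]. Problems of this kind are usually treated by approximation.

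The results are stated in Sec. 2, illustrated in Sec. 3, and proved in Secs. 4 and 5.

## 2. ROBUST LEAST-SQUARES WITH SIDE INFORMATION.

Introduce

$$s(x)=E_ax-E_b,\qquad J(x,y)=x^TQx+\|Ax-b+Hy\|_W^2,\qquad \Sigma=H^TWH,$$

so that $f(x,\Delta)=J(x,\Delta s(x))$. We assume $\Sigma\ne0$, since otherwise the uncertainty has no effect. The eigenvalues of $\Sigma$ are $\lambda_l=\sigma_1\ge\cdots\ge\sigma_m$, and we set $\sigma_{m+1}=0$.

As in [1, 2], define

$$Q(\lambda)=Q+\lambda E_a^TE_a,\qquad W(\lambda)=W+WH(\lambda I-\Sigma)^{-1}H^TW,$$

$$x_\lambda=[Q(\lambda)+A^TW(\lambda)A]^{-1}[A^TW(\lambda)b+\lambda E_a^TE_b], \tag{2.1}$$

$$y_\lambda=(\lambda I-\Sigma)^{-1}H^TW(Ax_\lambda-b),\qquad s_\lambda=s(x_\lambda), \tag{2.2}$$

$$G(\lambda)=x_\lambda^TQx_\lambda+\lambda\|s_\lambda\|^2+(Ax_\lambda-b)^TW(\lambda)(Ax_\lambda-b). \tag{2.3}$$

We regard (2.1)–(2.3) as rational functions of $\lambda$. Removable singularities are filled in by continuity, not by pseudo-inverses.

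**The information pattern.** Let $C$ be a $k\times m$ matrix and $\mathcal X$ a subspace of $\mathbb R^n$. The designer commits to a preliminary estimate $\bar x$, observes

$$[\,Z_a\ \ Z_b\,]=C\Delta[\,E_a\ \ E_b\,], \tag{2.4}$$

and then adds a correction from $\mathcal X$. For instance, if $C$ consists of some rows of $H$, then (2.4) consists of the same rows of $[\,\delta A\ \ \delta b\,]$. The optimal worst-case cost is

$$V(C,\mathcal X)=\inf_{\bar x,\,\pi}\ \sup_{\Delta\in\mathcal B}\ f\big(\bar x+\pi(Z_a,Z_b),\Delta\big), \tag{2.5}$$

where $\pi$ ranges over all maps with values in $\mathcal X$. Throughout the paper, rules are deterministic and may depend on all the known data.

**The thresholds.** The observation enters through

$$\lambda_C=\|\Pi\Sigma\Pi\|,\qquad \Pi=I-C^\dagger C. \tag{2.6}$$

Thus $\lambda_C$ is the largest value of $w^T\Sigma w$ with $Cw=0$ and $\|w\|\le1$. The correction enters through the Schur complement

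$$T_{\mathcal X}(\lambda)=\Sigma-H^TWAX\,[X^T\Xi(\lambda)X]^{-1}X^TA^TWH,\qquad \Xi(\lambda)=Q(\lambda)+A^TWA,$$

where the columns of $X$ form a basis of $\mathcal X$. Terms containing $X$ are zero if $\mathcal X=\{0\}$. We let $\lambda_{\mathcal X}$ be the unique positive solution of

$$\|T_{\mathcal X}(\lambda)\|=\lambda. \tag{2.7}$$

For $\mathcal X=\mathbb R^n$ we write $T(\lambda)$ and $\lambda_*$.

Section 4 shows that $0<\lambda_*\le\lambda_{\mathcal X}\le\lambda_l$, that (2.1)–(2.3) have no poles in $(\lambda_*,\infty)$, and that $\lambda^2G'(\lambda)$ is nondecreasing there. Define the turning point

$$\lambda^\circ=\inf\{\lambda>\lambda_*:G'(\lambda)>0\}\in[\lambda_*,\infty]. \tag{2.8}$$

Then $G'\le0$ on $(\lambda_*,\lambda^\circ)$ and $G'>0$ on $(\lambda^\circ,\infty)$. The values $G(\lambda_*)$ and $G(\infty)$ are understood as limits from within $(\lambda_*,\infty)$.

**THEOREM 2.1.** *For the model (1.1)–(1.2) and every pair $\{C,\mathcal X\}$,*

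$$V(C,\mathcal X)=G(\hat\lambda),\qquad \hat\lambda=\max\{\lambda_C,\lambda_{\mathcal X},\lambda^\circ\}. \tag{2.9}$$

*Moreover, let $\lambda\in(\lambda_*,\infty)$ satisfy $\lambda\ge\max\{\lambda_C,\lambda_{\mathcal X}\}$, and put*

$$W_C=W+WH\Pi(\lambda I-\Pi\Sigma\Pi)^{-1}\Pi H^TW,$$

$$K=-X\big[X^T(Q(\lambda)+A^TW_CA)X\big]^{-1}X^TA^TW_CHC^\dagger, \tag{2.10}$$

*where $K$ is taken as a limit if $\lambda=\lambda_C$. Then the rule*

$$\hat x=x_\lambda+Ku,\qquad u=(I-Z_aK)^{-1}(Z_ax_\lambda-Z_b-Cy_\lambda) \tag{2.11}$$

*is well defined and costs at most $G(\lambda)$ for every $\Delta\in\mathcal B$.*

Thus (2.11) is optimal at $\lambda=\hat\lambda$ when $\lambda_*<\hat\lambda<\infty$. In the two boundary cases it approaches the optimum as $\lambda\to\hat\lambda$. The choice $C=0$ recovers the min-max value of [2]. The choice $C=I$, $\mathcal X=\mathbb R^n$ gives

$$\max_{\Delta\in\mathcal B}\min_x f(x,\Delta)=G(\lambda^\circ). \tag{2.12}$$

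The order of play therefore matters exactly when $\lambda^\circ<\lambda_l$.

We next let the designer choose what to measure.

**THEOREM 2.2.** *Let $0\le k\le m$. The infimum of the worst-case cost equals*

$$V_k=G\big(\max\{\sigma_{k+1},\lambda^\circ\}\big) \tag{2.13}$$

*over each of the following classes of rules:*

*(a) rules that observe $k$ row combinations $c_j^T\Delta[\,E_a\ \ E_b\,]$, where each $c_j$ may depend on the earlier observations;*

*(b) rules that observe only $M(\Delta)$, for a continuous map $M:\mathcal B\to\mathbb R^k$ of the designer's choice;*

*(c) rules that observe all of $\Delta$ but take values in an affine subspace, of the designer's choice, of dimension at most $k$.*

*In each class it suffices to use (2.11) with $\mathcal X=\mathbb R^n$, the rows of $C$ being $k$ leading orthonormal eigenvectors of $\Sigma$. If $\sigma_{k+1}>0$, then $V_0\le(\sigma_1/\sigma_{k+1})V_k$.*

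In other words, $k$ well-chosen numbers are worth exactly as much as $k$ entire rows, and exactly as much as $k$ adjustable directions. The least $k$ for which $V_k$ equals the full-information value (2.12) is the number of eigenvalues of $\Sigma$ that exceed $\lambda^\circ$.

Finally, suppose that the side information is one of $r$ messages. The designer then prepares a list of $r$ estimates, as in finite adaptability [12], and the optimal cost is

$$U_r=\inf_{x_1,\dots,x_r}\ \max_{\Delta\in\mathcal B}\ \min_j f(x_j,\Delta).$$

**THEOREM 2.3.** *Assume $\lambda_*<\lambda^\circ<\infty$. There are positive constants $c_1,c_2$, depending on the data, such that*

$$U_r-G(\lambda^\circ)\le c_1e^{-c_2r}\qquad\text{for all } r\ge1.$$

*If also $\sigma_2>\lambda^\circ$, then $U_r-G(\lambda^\circ)\ge c_3e^{-c_4r}$ for all $r\ge1$, with positive data-dependent constants $c_3,c_4$.*

Under both assumptions, $\log_2\log(1/\epsilon)+O(1)$ bits are necessary and sufficient to come within $\epsilon$ of (2.12), and no finite list is exact. This differs from the setting of [13], where the cost is concave in the uncertainty and a list of bounded length is exact.

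## 3. TWO APPLICATIONS.

We describe two situations in which the pattern (2.4) arises.

**3.1. Regulation with Measured Parameters.** Consider one step of the system

$$x_{i+1}=(F+\delta F)x_i+(B+\delta B)u_i,\qquad [\,\delta F\ \ \delta B\,]=H\Delta[\,E_f\ \ E_g\,],$$

with known state $x_i$ and cost $u_i^TQu_i+x_{i+1}^TPx_{i+1}$, where $P\ge0$. This is (1.1) with unknown $u_i$ and

$$A=B,\quad b=-Fx_i,\quad W=P,\quad E_a=E_g,\quad E_b=-E_fx_i.$$

Suppose that sensors report $C\Delta[\,E_f\ \ E_g\,]$, and that only the input directions in $\mathcal X$ are fast enough to react. Theorem 2.1 gives the optimal one-step cost among all gain-scheduled laws.

This cost depends on the state through $G$, but the thresholds do not. One sensor matrix, built from the $k$ leading eigenvectors of $H^TPH$, is therefore optimal for all states at once.

**3.2. Estimation with Recalibrated Sensors.** Let each row of $[\,A\ \ b\,]$ belong to one sensor. Suppose that $k$ sensors, indexed by a set $S$, can be recalibrated so that their rows of $[\,\delta A\ \ \delta b\,]$ become known. Then $C$ is the corresponding row submatrix $H_S$ of $H$. By (2.9), any set that minimizes

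$$\lambda_C=\|W^{1/2}H(I-H_S^\dagger H_S)\|^2$$

is optimal. This criterion does not involve $\{A,b,Q,E_a,E_b\}$, so the sensors can be selected before any data are collected.

## 4. THE FUNCTION $G(\lambda)$ BELOW $\lambda_l$.

We begin with an example. Take $Q=I_3$, $W=I_2$, and

$$A=\begin{bmatrix}3&0&0\\0&3&0\end{bmatrix},\quad b=\begin{bmatrix}1\\0\end{bmatrix},\quad H=\begin{bmatrix}3&0\\0&2\end{bmatrix},\quad E_a=[\,0\ \ 0\ \ 1\,],\quad E_b=6.$$

Then $\sigma_1=9$, $\sigma_2=4$, and

$$G(\lambda)=\frac{\lambda}{10\lambda-9}+\frac{36\lambda}{\lambda+1},\qquad \lambda_*=0.9,\qquad\lambda^\circ=1.$$

The costs with zero, one, and two measurements are $G(9)\approx32.51$, $G(4)\approx28.93$, and $G(1)=19$. Note that $G$ is smooth at $\sigma_1$ and $\sigma_2$, although $W(\lambda)$ has poles there.

To explain this behavior, introduce the Lagrangian

$$L_\lambda(x,y)=J(x,y)+\lambda\big(\|s(x)\|^2-\|y\|^2\big)$$

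and its quadratic part

$$q_\lambda(\xi,w)=\xi^TQ\xi+\|A\xi+Hw\|_W^2+\lambda\|E_a\xi\|^2-\lambda\|w\|^2.$$

Formula (2.3) results from eliminating $y$ first. We eliminate $x$ first instead. Completing the square gives

$$\min_{\xi\in\mathcal X}q_\lambda(\xi,w)=w^T\big(T_{\mathcal X}(\lambda)-\lambda I\big)w. \tag{4.1}$$

**LEMMA 1.** *(i) The ratio $\|T_{\mathcal X}(\lambda)\|/\lambda$ is strictly decreasing on $(0,\infty)$. Equation (2.7) has a unique positive solution, and $\lambda_*\le\lambda_{\mathcal X}\le\lambda_l$.*

*(ii) For $\lambda>\lambda_*$, the functions (2.1)–(2.3) have no poles, $(x_\lambda,y_\lambda)$ is the unique stationary point of $L_\lambda$, and*

$$G(\lambda)=\max_y\min_xL_\lambda(x,y)\ge0, \tag{4.2}$$

$$L_\lambda(x_\lambda+\xi,\,y_\lambda+w)=G(\lambda)+q_\lambda(\xi,w), \tag{4.3}$$

$$G'(\lambda)=\|s_\lambda\|^2-\|y_\lambda\|^2. \tag{4.4}$$

*Moreover, $G(\lambda)/\lambda$ is nonincreasing on $(\lambda_*,\infty)$.*

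*Proof:* (i) Put $a(\xi,w)=\xi^TQ\xi+\|A\xi+Hw\|_W^2$. By (4.1),

$$w^TT_{\mathcal X}(\lambda)w=\min_{\xi\in\mathcal X}\big[a(\xi,w)+\lambda\|E_a\xi\|^2\big].$$

Hence $0\le T_{\mathcal X}(0)\le T_{\mathcal X}(\lambda)\le\Sigma$. If $w^T\Sigma w>0$, then $a(\xi,w)>0$ for every $\xi$, because $Q>0$. In particular, $T_{\mathcal X}(0)\ne0$.

Let $\lambda'>\lambda>0$. Take a leading unit eigenvector $w$ of $T_{\mathcal X}(\lambda')$, so that $w^T\Sigma w>0$, and let $\xi$ be the minimizer above at $\lambda$. Then

$$\frac{\|T_{\mathcal X}(\lambda')\|}{\lambda'}\le\frac{a(\xi,w)}{\lambda'}+\|E_a\xi\|^2<\frac{a(\xi,w)}{\lambda}+\|E_a\xi\|^2\le\frac{\|T_{\mathcal X}(\lambda)\|}{\lambda}.$$

The ratio is continuous, tends to $\infty$ as $\lambda\downarrow0$, and is at most $\lambda_l/\lambda$. It therefore equals one at a unique point of $(0,\lambda_l]$. Since $T(\lambda)\le T_{\mathcal X}(\lambda)$, we have $\lambda_*\le\lambda_{\mathcal X}$.

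(ii) The matrix of $q_\lambda$ is

$$\begin{bmatrix}\Xi(\lambda)&A^TWH\\ H^TWA&\Sigma-\lambda I\end{bmatrix}.$$

Its $(1,1)$ block is positive-definite. The Schur complement of that block is $T(\lambda)-\lambda I$, which is negative-definite for $\lambda>\lambda_*$. So $L_\lambda$ has a unique stationary point, rational in $\lambda$ and without poles on $(\lambda_*,\infty)$. The stationary value is $\max_y\min_xL_\lambda$, which is nonnegative as the choice $y=0$ shows.

If $\lambda$ is not an eigenvalue of $\Sigma$, the $(2,2)$ block is invertible, and hence so is its Schur complement $Q(\lambda)+A^TW(\lambda)A$. Solving first for $y$ identifies the stationary point and value with (2.1)–(2.3). Continuity covers the remaining values of $\lambda$.

Equation (4.3) is the expansion of $L_\lambda$ about its stationary point. Equation (4.4) follows by differentiating $G(\lambda)=L_\lambda(x_\lambda,y_\lambda)$. Finally, $G-\lambda G'=J(x_\lambda,y_\lambda)\ge0$, so $G/\lambda$ is nonincreasing. ∎

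The next lemma treats an opponent who moves first. We dualize the inner problem, as in [15], and use the S-lemma [16] in the following form. *If $g$ and $h$ are quadratic functions, $g$ is positive somewhere, and $h\ge0$ wherever $g\ge0$, then $h-\mu g\ge0$ everywhere for some $\mu\ge0$.*

**LEMMA 2.** *The function $\mu\mapsto G(1/\mu)$ is convex on $(0,1/\lambda_*)$, so that $\lambda^2G'(\lambda)$ is nondecreasing on $(\lambda_*,\infty)$. For every affine subspace $\mathcal A=\bar x+\mathcal X$,*

$$\max_{\Delta\in\mathcal B}\min_{x\in\mathcal A}f(x,\Delta)\ \ge\ G\big(\max\{\lambda_{\mathcal X},\lambda^\circ\}\big). \tag{4.5}$$

*Proof:* Define the quadratic functions

$$\psi(z,\zeta)=\min_{x\in\mathcal A}\big[x^TQx+2z^TW^{1/2}(Ax-b)+2\zeta^Ts(x)\big]-\|z\|^2,$$

$$g(z,\zeta)=\|H^TW^{1/2}z\|^2-\|\zeta\|^2.$$

Let $\gamma(\mu)=\sup_{z,\zeta}(\psi+\mu g)$. This is a convex function of $\mu\ge0$, possibly taking the value $+\infty$.

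We use the identities

$$\|r\|_W^2=\max_z\big(2z^TW^{1/2}r-\|z\|^2\big),\qquad \lambda\|s\|^2=\max_\zeta\big(2\zeta^Ts-\|\zeta\|^2/\lambda\big).$$

Minimization and maximization commute for a quadratic that is strictly convex in one variable and strictly concave in the other. Therefore

$$\min_{x\in\mathcal A}f(x,\Delta)=\max_z\ \psi(z,\Delta^TH^TW^{1/2}z), \tag{4.6}$$

$$\min_{x\in\mathcal A}L_\lambda(x,y)=\max_{z,\zeta}\Big[\psi(z,\zeta)+2z^TW^{1/2}Hy-\frac{\|\zeta\|^2}{\lambda}\Big]-\lambda\|y\|^2.$$

Taking the supremum over $y$ in the second identity yields, for all $\lambda>0$,

$$\gamma(1/\lambda)=\sup_y\min_{x\in\mathcal A}L_\lambda(x,y). \tag{4.7}$$

For $\mathcal A=\mathbb R^n$, (4.2) and (4.7) prove the convexity claim. For general $\mathcal A$, (4.1) and (4.7) show that $\gamma(1/\lambda)$ is infinite for $\lambda<\lambda_{\mathcal X}$. For $\lambda>\lambda_{\mathcal X}$ it is finite and at least $G(\lambda)$.

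Let $v$ be the left side of (4.5). As $\Delta$ ranges over $\mathcal B$, the vector $\Delta^TH^TW^{1/2}z$ fills the ball of radius $\|H^TW^{1/2}z\|$. Hence (4.6) gives $v=\sup\{\psi:g\ge0\}$. Since $\Sigma\ne0$, the function $g$ is positive somewhere. The S-lemma, applied to $h=v-\psi$, provides $\mu_0\ge0$ with $\gamma(\mu_0)\le v$.

Necessarily $\mu_0\in[0,1/\lambda_{\mathcal X}]$. Take any $\mu_1$ in the interior of this interval. For $0<t<1$, convexity gives

$$\inf_{\lambda>\lambda_{\mathcal X}}G(\lambda)\le\gamma\big((1-t)\mu_0+t\mu_1\big)\le(1-t)v+t\gamma(\mu_1).$$

Let $t\downarrow0$. By (2.8), the infimum on the left is $G(\max\{\lambda_{\mathcal X},\lambda^\circ\})$. ∎

## 5. STRATEGIES FOR THE TWO PLAYERS.

We first verify the designer's rule.

**LEMMA 3.** *For $\lambda$ as in Theorem 2.1, the matrix $K$ and the rule (2.11) are well defined, and $\|E_aKC\|<1$. The vector $u$ is continuous in $\Delta$, and $f(\hat x,\Delta)\le G(\lambda)$ on $\mathcal B$.*

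*Proof:* Suppose first that $\lambda>\lambda_C$. For fixed $u$, the function $q_\lambda(\xi,C^\dagger u+v)$ is strictly convex in $\xi\in\mathcal X$ and strictly concave in $v\in\ker C$. Since $C^\dagger u$ is orthogonal to $\ker C$, its maximum over $v$ is

$$\xi^TQ(\lambda)\xi+\|A\xi+HC^\dagger u\|_{W_C}^2-\lambda\|C^\dagger u\|^2.$$

This expression is minimized over $\mathcal X$ at $\xi=Ku$. Consequently,

$$\max_v q_\lambda(Ku,C^\dagger u+v)=\max_v\min_{\xi\in\mathcal X}q_\lambda(\xi,C^\dagger u+v)\le0,$$

by (4.1) and $\lambda\ge\lambda_{\mathcal X}$. Every $w$ can be written as $C^\dagger u+v$ with $u=Cw$ and $v\in\ker C$. Thus

$$q_\lambda(KCw,w)\le0\qquad\text{for all }w, \tag{5.1}$$

and in particular

$$\|KCw\|_Q^2+\lambda\|E_aKCw\|^2\le\lambda\|w\|^2. \tag{5.2}$$

If $\lambda_C\ge\lambda_{\mathcal X}$, then (5.2) shows that $K=(KC)C^\dagger$ stays bounded as $\lambda\downarrow\lambda_C$. Being rational in $\lambda$, it has a limit, and (5.1)–(5.2) hold at $\lambda=\lambda_C$ as well.

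Since $Q>0$, (5.2) gives $\|E_aKCw\|<\|w\|$ for every $w\ne0$. Hence $\|E_aKC\|<1$, and

$$\det(I-Z_aK)=\det(I-\Delta E_aKC)\ne0\qquad\text{on }\mathcal B.$$

So $u$ is well defined and continuous in $\Delta$.

Now put $y=\Delta s(\hat x)$ and $w=y-y_\lambda$. By (2.11),

$$Cw=Z_a(x_\lambda+Ku)-Z_b-Cy_\lambda=u,$$

so that $\hat x=x_\lambda+KCw$. Using $\|y\|\le\|s(\hat x)\|$, then (4.3) and (5.1), we get

$$f(\hat x,\Delta)\le L_\lambda(\hat x,y)=G(\lambda)+q_\lambda(KCw,w)\le G(\lambda).\qquad∎$$

We turn to the opponent. Fix a finite $\lambda>\lambda^\circ$. By (4.4), $\|y_\lambda\|<\|s_\lambda\|$. For each unit vector $w$ there is then a unique $t(w)>0$ with $\|y_\lambda+t(w)w\|=\|s_\lambda\|$. Define

$$\Delta(w)=\frac{(y_\lambda+t(w)w)\,s_\lambda^T}{\|s_\lambda\|^2}. \tag{5.3}$$

This matrix lies in $\mathcal B$ and depends continuously on $w$. The next lemma says that a designer who cannot distinguish $\Delta(w)$ from $\Delta(-w)$ must pay at least $G(\lambda)$, provided $w^T\Sigma w\ge\lambda$.

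**LEMMA 4.** *Let $\lambda>\lambda^\circ$, $\|w\|=1$, and $w^T\Sigma w\ge\lambda$. Then, for every $x$,*

$$\max\{f(x,\Delta(w)),\ f(x,\Delta(-w))\}\ge G(\lambda).$$

*Proof:* Put $t_+=t(w)>0$ and $t_-=-t(-w)<0$. Choose positive weights with $p_++p_-=1$ and $p_+t_++p_-t_-=0$. Averaging the equations $\|y_\lambda+t_\pm w\|^2=\|s_\lambda\|^2$ gives

$$\tau\triangleq p_+t_+^2+p_-t_-^2=\|s_\lambda\|^2-\|y_\lambda\|^2>0.$$

Write $x=x_\lambda+\xi$, and set

$$\theta=\frac{s_\lambda^TE_a\xi}{\|s_\lambda\|^2},\qquad c=1+\theta.$$

Then $\Delta(\pm w)s(x)=c(y_\lambda+t_\pm w)$. The terms linear in $t_\pm$ cancel when the two costs are averaged, so

$$p_+f(x,\Delta(w))+p_-f(x,\Delta(-w))=J(x,cy_\lambda)+c^2\tau\,w^T\Sigma w\ \ge\ \Phi(\xi),$$

where $\Phi(\xi)\triangleq J(x,cy_\lambda)+\lambda\tau c^2$. Since $x$ and $c$ are affine in $\xi$, the function $\Phi$ is convex.

The vector $cs_\lambda$ is the orthogonal projection of $s(x)$ onto the line spanned by $s_\lambda$. Hence

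$$\|s(x)\|^2-c^2\|s_\lambda\|^2=\|E_a\xi-\theta s_\lambda\|^2.$$

Together with (4.3), this gives

$$\begin{aligned}\Phi(\xi)&=L_\lambda(x,cy_\lambda)-\lambda\big(\|s(x)\|^2-c^2\|s_\lambda\|^2\big)\\&=G(\lambda)+q_\lambda(\xi,\theta y_\lambda)-\lambda\|E_a\xi-\theta s_\lambda\|^2.\end{aligned}$$

Thus $\Phi-G(\lambda)$ is a homogeneous quadratic form in $\xi$. Being convex, it is nonnegative. ∎

*Proof of Theorem 2.1:* Lemma 3 proves the statements about (2.11). Taking the infimum over the permitted values of $\lambda$ gives $V(C,\mathcal X)\le G(\hat\lambda)$.

Every rule in (2.5) takes its values in some $\bar x+\mathcal X$. Lemma 2 therefore gives the reverse inequality when $\lambda_C\le\max\{\lambda_{\mathcal X},\lambda^\circ\}$.

Otherwise $\hat\lambda=\lambda_C>\lambda^\circ$. Choose a unit vector $w\in\ker C$ with $w^T\Sigma w=\lambda_C$, and form (5.3) with $\lambda=\lambda_C$. Then $C\Delta(w)=C\Delta(-w)$, so any rule returns the same estimate for both perturbations. By Lemma 4, its worst-case cost is at least $G(\lambda_C)$. ∎

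*Proof of Theorem 2.2:* With the stated choice of $C$ we have $\lambda_C=\sigma_{k+1}$. The rule (2.11) belongs to class (a) by construction. It belongs to (b) with $M(\Delta)=u$, and to (c) because $K$ has $k$ columns. By Theorem 2.1, each of the three infima is at most $V_k$.

If $\sigma_{k+1}\le\lambda^\circ$, the reverse inequalities follow from (2.12). Assume then that $\lambda\triangleq\sigma_{k+1}>\lambda^\circ$. Let $\mathcal S$ be the unit sphere in the span of $k+1$ leading orthonormal eigenvectors of $\Sigma$. Lemma 4 applies to every $w\in\mathcal S$.

(a) Run the rule on the contraction $y_\lambda s_\lambda^T/\|s_\lambda\|^2$, and let $c_1,\dots,c_k$ be the vectors that it selects. Some $w\in\mathcal S$ is orthogonal to all of them. By induction on $j$, the rule makes the same selections and receives the same observations when run on $\Delta(w)$ or $\Delta(-w)$. Lemma 4 gives the bound $G(\lambda)$.

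(b) We use the Borsuk–Ulam theorem as it is used for nonlinear widths [14]. It states that a continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ takes the same value at some pair of antipodal points. Applied to $w\mapsto M(\Delta(w))$, it gives $w\in\mathcal S$ with $M(\Delta(w))=M(\Delta(-w))$. Lemma 4 again gives the bound.

(c) Let the rule take values in $\bar x+\mathcal X$ with $\dim\mathcal X\le k$. Some $w\in\mathcal S$ satisfies $X^TA^TWHw=0$. Then

$$\lambda_{\mathcal X}=\|T_{\mathcal X}(\lambda_{\mathcal X})\|\ge w^TT_{\mathcal X}(\lambda_{\mathcal X})w=w^T\Sigma w\ge\lambda.$$

Lemma 2 bounds the worst-case cost from below by $G(\lambda_{\mathcal X})\ge G(\lambda)$.

It remains to compare $V_0$ with $V_k$. They are equal if $\sigma_1\le\lambda^\circ$. Otherwise, since $G(\lambda)/\lambda$ is nonincreasing,

$$\frac{V_0}{\sigma_1}\le\frac{V_k}{\max\{\sigma_{k+1},\lambda^\circ\}}\le\frac{V_k}{\sigma_{k+1}}.\qquad∎$$

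*Proof of Theorem 2.3:* Set $\lambda=\lambda^\circ$ throughout.

For the upper bound we quantize $u$ logarithmically, a device from quantized control [17]. Take $C=I$ and $\mathcal X=\mathbb R^n$, and write $\Xi=\Xi(\lambda)$. Then $K=-\Xi^{-1}A^TWH$, and completing the square gives

$$q_\lambda(\xi,w)\le\|\xi-Kw\|_\Xi^2-\rho\|w\|^2,\qquad\rho=\lambda-\|T(\lambda)\|>0.$$

Let $u$ be given by (2.11). Replace it by a vector $\tilde u$ at distance $d$, and let $\tilde x=x_\lambda+K\tilde u$. Then

$$w\triangleq\Delta s(\tilde x)-y_\lambda=u+\Delta E_aK(\tilde u-u).$$

Since $\|E_aK\|<1$, we have $\|w-u\|\le d$. Hence $\|\tilde u-w\|\le2d$ and $\|w\|^2\ge\frac12\|u\|^2-d^2$. By (4.3),

$$f(\tilde x,\Delta)-G(\lambda)\le q_\lambda(K\tilde u,w)\le ad^2-\frac\rho2\|u\|^2,\qquad a=4\|K^T\Xi K\|+\rho. \tag{5.4}$$

Choose $R>0$ with $\|u\|\le R$ on $\mathcal B$. Choose a finite set, of size $\nu$, that approximates every point of the shell $R/2\le\|u\|\le R$ to within $(R/2)\sqrt{\rho/(2a)}$. Let $\tilde u$ range over the origin and the copies of this set scaled by $1,2^{-1},\dots,2^{-(j-1)}$.

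If $\|u\|>2^{-j}R$, some $\tilde u$ makes the right side of (5.4) nonpositive. Otherwise $\tilde u=0$ makes it at most $aR^24^{-j}$. Thus $U_{j\nu+1}\le G(\lambda)+aR^24^{-j}$ for all $j\ge0$. Since $U_r$ is nonincreasing, the upper bound follows.

For the lower bound, note that $G'(\lambda)=0$, so $\|y_\lambda\|=\|s_\lambda\|$. This common norm is nonzero. Otherwise $(x_\lambda,0)$ would be stationary for every multiplier, $G$ would be constant, and $\lambda^\circ$ would be infinite.

Since $\sigma_2>\lambda$, there is a unit vector $w$ orthogonal to $y_\lambda$ with $w^T\Sigma w>\lambda$. Put

$$y(t)=y_\lambda\cos t+\|y_\lambda\|\,w\sin t,\qquad\Delta_t=\frac{y(t)s_\lambda^T}{\|s_\lambda\|^2}\in\mathcal B.$$

By (4.3),

$$f(x_\lambda,\Delta_t)=L_\lambda(x_\lambda,y(t))=G(\lambda)+t^2\|y_\lambda\|^2(w^T\Sigma w-\lambda)+O(t^3).$$

At $(x_\lambda,y_\lambda)$, stationarity gives $\nabla_xJ=-2\lambda E_a^Ts_\lambda$ and $\nabla_yJ=2\lambda y_\lambda$. Since $\Delta_0^Ty_\lambda=s_\lambda$, it follows that $\nabla_xf(x_\lambda,\Delta_0)=0$, and so $\nabla_xf(x_\lambda,\Delta_t)=O(t)$. Also, the Hessian of $f$ in $x$ is at least $2Q$. There are therefore positive constants $\alpha,\beta,\eta,t_0$ such that

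$$f(x_\lambda+\xi,\Delta_t)-G(\lambda)\ge\alpha t^2-\beta t\|\xi\|+\eta\|\xi\|^2$$

for all $\xi$ and all $0<t\le t_0$.

Let $\kappa=\max\{2,\,2\beta/\alpha,\,\beta/\eta\}$. The right side is at least $\alpha t^2/2$ unless $\|\xi\|\in(t/\kappa,\kappa t)$. These intervals are disjoint for the $r+1$ values $t=t_0\kappa^{-2i}$, $0\le i\le r$. For any list $x_1,\dots,x_r$, one of them contains none of the numbers $\|x_j-x_\lambda\|$. Hence

$$U_r\ge G(\lambda)+\tfrac12\alpha t_0^2\kappa^{-4r}.\qquad∎$$

## 6. CONCLUDING REMARKS.

The constraint $\lambda\ge\lambda_l$ in robust regularized least-squares reflects the fact that the designer can neither observe the perturbation nor react to it. When these restrictions are relaxed as in (2.4)–(2.5), the function $G$ stays the same and only the left endpoint of its interval moves. The absence of local, non-global minima, proved in [1], persists on all of $(\lambda_*,\infty)$. A single scalar search for $\lambda^\circ$ therefore serves all of these games.

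The results concern one full uncertainty block and one correction step. We make no claim for structured blocks or for multi-step control. In Theorem 2.2(b) the measurements must be fixed in advance. Indeed, $\lceil\log_2k\rceil+1$ adaptively chosen continuous measurements recover any vector of $\mathbb R^k$, and hence $u$, to arbitrary precision [18]. Finally, the rule (2.11) can be computed from $k(k+1)$ linear functionals of $\Delta$, namely the entries of $Z_aK$ and $Z_ax_\lambda-Z_b$. We do not know the least number of linear functionals needed to reach $V_k$.
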